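# A short proof of oracle efficiency for collaborative causal inference with distributed data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals in a multicenter trial often cannot pool their patient records. The collaborative operation of linked analysis (COLA) of Hu, Shi and Song estimates a causal effect by passing an estimate and a sensitivity matrix from one site to the next. Their main result is that the final estimate is consistent, asymptotically normal, and within $o_p(N^{-1/2})$ of the estimate from all $N$ pooled records. We give a short proof based on one telescoping identity. The argument is uniform over all ways of dividing the sample among sites, so few large sites and many small sites are treated together. The pooled estimator is the case of a single site, so oracle equivalence needs no separate calculation. The Lipschitz condition in the original statement is not used. We also prove that the required roots exist in the setting on which the original paper focuses.

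## 1 Introduction

When patient records cannot leave the hospitals that collected them, a treatment effect must be estimated from summary statistics. Hu, Shi and Song (2022) proposed COLA for this purpose. Each site solves an equation that combines its own data with a linear summary of the earlier sites. Their Theorems 1–3 assert consistency, asymptotic normality and equivalence to the centralized estimator as the total sample size grows. The growth may come from a large site, which is their main case, or from an increasing number of sites.

The update is the renewable estimator of Luo and Song (2020). Their analysis obtains consistency by induction over batches, and then carries batchwise Taylor remainders through two further arguments, one for normality and one for the oracle comparison. Shi and Luo (2021) state consistency and normality for causal estimating equations with many finite batches, and Wang, Zhang and Sun (2022) treat multiplicative regression. Leung et al. (2025) point out that a large first batch is implicit in much of this literature. For their own explicit update, they handle large batches, a large first batch, and fixed batches under separate conditions. Bercu, Godichon-Baggioni and Portier (2020) use martingale methods for a related, truncated Newton recursion in logistic regression. The main text of Hu et al. contains no proofs, so our point of comparison is the argument of Luo and Song.

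This paper replaces those arguments by two applications of one identity. Over the last small fraction of the sample, the identity shows that the estimate moves downhill for a convex function, which gives consistency. Over the whole sample, it bounds a weighted maximum error by half of itself plus a noise term, which gives a linear expansion. The expansion does not depend on the division into sites, and the other two theorems follow at once. These proofs use no induction over sites, no cases according to site size, and no stochastic approximation theorem. Their probabilistic inputs are the strong law, the central limit theorem and the Hájek–Rényi inequality.

Several ingredients are borrowed. The identity is an exact form of the linearization behind the estimator of Luo and Song (2020), and the same cumulative sum appears in Leung et al. (2025). Examining a bounded recursion over short windows is the idea of the ODE method of Ljung (1977) and Kushner and Clark (1978). Absorbing a weighted maximum is a standard device in analysis.

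Section 2 defines the estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Basic setup

Let $(Y_i,A_i,X_i)$, $i\ge1$, be independent copies of an outcome $Y$, a binary treatment $A$ and a covariate vector $X$. A *design* is a list of positive site sizes $n_1,\dots,n_k$. Put $N_0=0$ and $N_j=n_1+\dots+n_j$. Site $j$ holds the subjects in $I_j=\{N_{j-1}+1,\dots,N_j\}$. The assumptions are numbered as in Hu et al. (2022).

**Assumption 1 (Identification).** The potential outcomes satisfy $Y=Y(A)$ and are independent of $A$ given $X$. Also, $0<\mathrm{pr}(A=1\mid X)<1$ almost surely.

### 2.1 The weighted estimating function

**Assumption 2 (Propensity score).** For some $\gamma_0$, $\mathrm{pr}(A=1\mid X)=e(X;\gamma_0)$, where $e(X;\gamma)=\{1+\exp(-X^{\rm T}\gamma)\}^{-1}$.

Write $Z=(1,A)^{\rm T}$, and let $g$ be the mean function of the marginal structural model. The inverse probability weight is

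$$\omega(\gamma)=\frac Ae+\frac{1-A}{1-e}=1+\exp\{-(2A-1)X^{\rm T}\gamma\}.$$

For $\theta=(\gamma,\beta)$, with true value $\theta_0=(\gamma_0,\beta_0)$, the stacked estimating function is

$$\Psi(\theta)=\begin{pmatrix}\Psi^{\rm ps}(\gamma)\\ \Psi^{\Delta}(\gamma,\beta)\end{pmatrix}=\begin{pmatrix}X\{A-e(X;\gamma)\}\\ Z\,\omega(\gamma)\{Y-g(Z^{\rm T}\beta)\}\end{pmatrix}.\tag{1}$$

Its negative derivative is block triangular with symmetric diagonal blocks:

$$D(\theta)=\begin{pmatrix}e(1-e)XX^{\rm T}&0\\ (2A-1)(\omega-1)\{Y-g(Z^{\rm T}\beta)\}ZX^{\rm T}&\omega\, g'(Z^{\rm T}\beta)ZZ^{\rm T}\end{pmatrix}.$$

Set $\lambda(\theta)=E\Psi(\theta)$, $H(\theta)=ED(\theta)$ and $V(\theta)=E\{\Psi(\theta)\Psi(\theta)^{\rm T}\}$. We abbreviate $H(\theta_0)$ to $H$, and put $J(\theta_0)=H^{-1}V(\theta_0)(H^{-1})^{\rm T}$. A subscript $i$ denotes evaluation at subject $i$. The oracle estimator $\hat\theta^{\rm ora}$ solves $\sum_{i\le N}\Psi_i(\theta)=0$.

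### 2.2 The incremental estimator

Let $H_j(\theta)=\sum_{i\in I_j}D_i(\theta)$, $G_j=\sum_{l\le j}H_l(\hat\theta_l)$ and $G_0=0$. The one-round COLA estimates solve

$$\sum_{i\in I_j}\Psi_i(\hat\theta_j)+G_{j-1}(\hat\theta_{j-1}-\hat\theta_j)=0,\qquad j=1,\dots,k.\tag{2}$$

The value of $\hat\theta_0$ is irrelevant because $G_0=0$, and we set it to $\theta_0$.

We call a design together with such roots a *relay*. Every initial segment of a relay is a relay. The oracle estimator is the relay of the design with one site.

## 3 Large-sample Properties

Let $N_\rho(\theta_0)$ be the closed ball of radius $\rho>0$ about $\theta_0$.

**Assumption 3 (Regularity).**

- (a) The only zero of $\lambda$ is $\theta_0$.
- (b) The function $\Psi$ is continuously differentiable on $N_\rho(\theta_0)$.
- (c) The matrices $H(\theta)$ and $V(\theta)$ are finite and positive definite on $N_\rho(\theta_0)$.

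Hu et al. also require $H(\theta)$ to be Lipschitz, which we do not need.

Any theorem about (2) requires a convention on roots. The logistic equation at a small first site may have no solution, and Assumption 3 does not ensure that $H_j(\hat\theta_j)$ is defined outside $N_\rho(\theta_0)$. We therefore fix a closed ball $B\supseteq N_\rho(\theta_0)$, centered at $\theta_0$, on which $g'(Z^{\rm T}\beta)$ is continuous and positive for both values of $Z$. A relay is *in $B$* if all its estimates are.

The choice $B=N_\rho(\theta_0)$ is always allowed, because the lower diagonal block of $H(\theta)$ is positive definite. Call the link *regular* if $g'$ is continuous and positive on the whole line, as for the identity, log and logistic links. For a regular link, $B$ may be arbitrarily large.

Assumptions 1–3 hold throughout. Each supremum below runs over all relays in $B$ with $N_k=N$, and an empty supremum is zero. Write $U_N=\sum_{i\le N}\Psi_i(\theta_0)$.

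**Theorem 1.** *As $N\to\infty$, $\sup\|\hat\theta_k-\theta_0\|\to0$ almost surely.*

**Theorem 2.** *As $N\to\infty$,*

$$\sup\big\|N^{1/2}(\hat\theta_k-\theta_0)-H^{-1}N^{-1/2}U_N\big\|\xrightarrow{p}0,\qquad H^{-1}N^{-1/2}U_N\xrightarrow{d}N\{0,J(\theta_0)\}.$$

**Theorem 3.** *As $N\to\infty$, $\sup\|\hat\theta_k-\hat\theta^{\rm ora}\|^2=o_p(N^{-1})$.*

The original statements take the existence of the estimates for granted. The next result supplies it. Call the first site *solvable* if its equation has a root at which $H_1$ is nonsingular.

**Proposition 1.**

- (a) *Almost surely there is an $n^*$ such that every design with $n_1\ge n^*$ has exactly one relay in $B$.*
- (b) *If the link is regular and the first site is solvable, there is exactly one relay. Almost surely, for each $k_0$, all such relays with at most $k_0$ sites lie in a single ball.*

The results of Hu et al. now follow in their original form.

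**Corollary 1.** *As $N_k\to\infty$,*

$$\hat\theta_k\xrightarrow{p}\theta_0,\qquad N_k^{1/2}(\hat\theta_k-\theta_0)\xrightarrow{d}N\{0,J(\theta_0)\},\qquad \|\hat\theta_k-\hat\theta^{\rm ora}\|^2=o_p(N_k^{-1})$$

*in each of the following situations, where conditioning events are assumed to have positive probability.*

- (i) *The relay is in $B$ with probability tending to one. This is automatic if $n_1\to\infty$, whatever the number and sizes of the other sites.*
- (ii) *The link is regular, $k$ is bounded, and we condition on the first site being solvable. Any of the sites may be the large one.*
- (iii) *Sites of arbitrary sizes are added indefinitely, and we condition on the relay remaining in $B$.*

## 4 Discussion

Cases (i) and (ii) of Corollary 1 cover the main setting of Hu et al. (2022), and case (iii) covers their other asymptotic regime. No moment or envelope condition has been added, since Lemma 1 derives the necessary bounds from their assumptions.

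In case (iii), with a small first site, remaining in $B$ is a hypothesis. It is how we read a theorem whose regularity conditions are all local to $N_\rho(\theta_0)$. We do not prove that such a relay must stay bounded. Like the original theorems, ours concern the one-round estimator (2).

The form of (1) enters only through Lemma 1, consistency and the uniqueness and global existence of roots. For a bounded number of sites, Remark 1 proves consistency in a few lines for a general estimating function. Together with Section A.3, it gives the three theorems in that setting. We make no such claim for a general estimating function with unboundedly many sites.

## Appendix: Proofs

We fix a sample path on which the strong law holds for the countably many integrable variables used below. The constants $C,c>0$ and all $o(\cdot)$ terms may depend on this path and on $B$, but never on the relay. The suprema are measurable, being taken over the compact solution sets of countably many continuous systems of equations.

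### A.1 An identity and two bounds

For $i\in I_j$, put $t_i=\hat\theta_j$, so that $G_j=\sum_{i\le N_j}D_i(t_i)$. For every $\theta$, equation (2) gives

$$G_j(\hat\theta_j-\theta)-G_{j-1}(\hat\theta_{j-1}-\theta)=\sum_{i\in I_j}\{\Psi_i(t_i)+D_i(t_i)(t_i-\theta)\}.$$

Summing over $j$, we obtain, for $0\le l<k$,

$$G_k(\hat\theta_k-\theta)-G_l(\hat\theta_l-\theta)=\sum_{N_l<i\le N_k}\{\Psi_i(t_i)+D_i(t_i)(t_i-\theta)\}.\tag{3}$$

**Lemma 1.**

- (a) *There are a closed cube $Q$ centered at $\gamma_0$ and an integrable $M$ such that $\|\Psi\|+\|D\|\le M$ on $B_0=\{\theta\in B:\gamma\in Q\}$. The propensity score parts of $\Psi$ and $D$ obey this bound for all $\gamma$.*
- (b) *On $B$, each diagonal block of $D(\theta)$ is bounded below by a positive semidefinite random matrix that does not depend on $\theta$ and has a finite, positive definite mean.*

*Proof.* Take $Q$ within distance $\rho/2$ of $\gamma_0$. For $\gamma\in Q$, finiteness of $V$ puts $\omega(\gamma)\{Y-g(Z^{\rm T}\beta)\}$ in $L^2$ for two different intercepts. Subtracting shows that $\omega(\gamma)\in L^2$, and hence $\omega(\gamma)Y\in L^2$. Since $\omega$ is convex in $\gamma$, its maximum $\omega^*$ over $Q$ is attained at a vertex. Thus $\omega^*(1+|Y|)\in L^2$.

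Assumption 2 gives

$$E\{\omega(\gamma_0+v)+\omega(\gamma_0-v)\mid X\}=2+2\cosh(X^{\rm T}v).$$

This has finite mean for small $v$, so $E\|X\|^2<\infty$. A constant multiple of $\|X\|^2+(\omega^*)^2(1+Y^2)$ therefore serves as $M$.

For (b), use $\{\min_B e(1-e)\}XX^{\rm T}$ and $\{\min_B g'(Z^{\rm T}\beta)\}ZZ^{\rm T}$, noting that $\omega\ge1$. Both minima are positive. By Assumption 3(c), neither $X$ nor $Z$ is confined to a proper subspace. ∎

### A.2 Proof of Theorem 1

We run one argument twice, for a block $x$ of the parameter.

- In the first pass, $x=\gamma$. The $\gamma$-coordinates solve (2) with $\Psi^{\rm ps}$ in place of $\Psi$, and all symbols refer to this smaller system. Both $B$ and $B_0$ stand for the projection of $B$. Let $F$ have gradient $-E\Psi^{\rm ps}(\gamma)$.
- In the second pass, $x=\beta$, and the symbols refer to the full system. Let $F$ have gradient $-E\Psi^\Delta(\gamma_0,\beta)$. By the first pass, $t_i\in B_0$ for all $i$ beyond an index common to all relays. We enlarge the finitely many earlier $M_i$ so that they dominate on all of $B$, which changes no limiting average.

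In each pass the prescribed gradient has a symmetric positive definite Jacobian. So $F$ exists and is strictly convex, and its only stationary point is its minimizer, the true value $x_0$.

By Lemma 1 and the strong law, $\|G_j\|\le CN_j$ for all $j$. For large $N_j$,

$$\text{each diagonal block of }G_j\text{ is }\succeq cN_jI,\qquad\text{and hence}\qquad\|G_j^{-1}\|\le C/N_j,\tag{4}$$

where the second bound uses triangularity. Also, $n^{-1}\sum_{i\le n}\Psi_i(\theta)\to\lambda(\theta)$ for all $\theta\in B_0$ simultaneously. Indeed, this holds on a countable dense subset, and $\Psi_i$ is $M_i$-Lipschitz on $B_0$.

Let $L$ be the compact set of all limits of $\hat\theta_k$ along sequences of relays in $B$ with $N_k\to\infty$. We must show that $x=x_0$ on $L$, and may assume that $L$ is nonempty. Choose $\theta^*\in L$ whose block $x^*$ maximizes $F$ over $L$. Suppose that $f=\nabla F(x^*)\ne0$.

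Take relays with $N_k\to\infty$ and $\hat\theta_k\to\theta^*$. Fix $\epsilon\in(0,1/2)$, and let $l\ge0$ be the last index with $N_l\le(1-\epsilon)N_k$. The constants below do not depend on $\epsilon$. For $j\ge l+2$ we have $N_{j-1}>(1-\epsilon)N_k$. So (2) and (4) give, eventually,

$$\sum_{j=l+2}^k\|\hat\theta_j-\hat\theta_{j-1}\|\le\frac C{N_k}\sum_{(1-\epsilon)N_k<i\le N_k}M_i\le C\epsilon.$$

Thus every $t_i$ with $N_l<i\le N_k$ is within $C\epsilon$ of both $\hat\theta_k$ and $\theta^*$.

Now put $\theta=\hat\theta_k$ in (3). Its left side is $G_l(\hat\theta_k-\hat\theta_l)$, and its $i$th summand is within $C\epsilon M_i$ of $\Psi_i(\theta^*)$. Divide by $N_k-N_l\ge\epsilon N_k$. Pass to a subsequence on which $G_l/(N_k-N_l)\to\Gamma$ and $\hat\theta_l\to\theta'$. The strong law gives

$$\|\Gamma(\theta^*-\theta')-\lambda(\theta^*)\|\le C\epsilon.\tag{5}$$

Since $\|\lambda(\theta^*)\|\ge\|f\|>0$, we have $\Gamma\ne0$ when $\epsilon$ is small. This forces $N_l\to\infty$, so $\theta'\in L$. By (4) and $\|G_l\|\le CN_l$, the diagonal block $P$ of $\Gamma$ belonging to $x$ is symmetric positive definite, with $\|P\|\,\|P^{-1}\|\le C$.

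In the second pass, $\theta^*$ and $\theta'$ both have first block $\gamma_0$, so the off-diagonal block of $\Gamma$ drops out of (5). In either pass, then, $P(x'-x^*)=f+r$ with $\|r\|\le C\epsilon$. Convexity gives

$$F(x')-F(x^*)\ge f^{\rm T}P^{-1}(f+r)\ge\frac{\|f\|}{\|P\|}(\|f\|-C\epsilon)>0$$

for small $\epsilon$, contrary to the choice of $\theta^*$.

Hence $f=0$ and $x^*=x_0$. The maximum of $F$ over $L$ is therefore its minimum value, so $x=x_0$ throughout $L$. ∎

**Remark 1.** Suppose that $k$ is bounded and $B=N_\rho(\theta_0)$. Let $\Psi$ be any estimating function satisfying Assumption 3, with $\|\Psi\|+\|D\|$ dominated on $B$ by an integrable variable. Let $\bar H_k$ be the average of $H_k$ over the segment from $\theta_0$ to $\hat\theta_k$. Then (2) reads

$$(G_{k-1}+\bar H_k)(\hat\theta_k-\theta_0)=G_{k-1}(\hat\theta_{k-1}-\theta_0)+U_{N_k}-U_{N_{k-1}}.$$

By the uniform strong law and Assumption 3(c), the matrix on the left eventually has symmetric part $\succeq cN_kI$. Thus $N_k\|\hat\theta_k-\theta_0\|\le CN_{k-1}\|\hat\theta_{k-1}-\theta_0\|+o(N_k)$, and consistency follows by induction on $k$.

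### A.3 Proofs of Theorems 2 and 3

Let $\delta_n$ be the supremum of $\|\hat\theta_k-\theta_0\|$ over relays in $B$ with $N_k\ge n$. Then $\|t_i-\theta_0\|\le\delta_i$, and $\delta_n\to0$ by Theorem 1. Define

$$a_i(\delta)=\sup\{\|D_i(\theta)-D_i(\theta')\|:\ \theta,\theta'\in B\cap N_\delta(\theta_0)\},\qquad a_i=a_i(\delta_i).$$

By dominated convergence, $Ea_1(\delta)\to0$ as $\delta\to0$. For every small rational $\delta>0$, the strong law gives $\limsup_n n^{-1}\sum_{i\le n}a_i\le Ea_1(\delta)$. Hence $\sum_{i\le n}a_i=o(n)$. It follows, using summation by parts for the second statement, that

$$G_j=N_jH+o(N_j),\qquad\sum_{i\le n}a_i\,i^{-3/4}=o(n^{1/4}).\tag{6}$$

Fix a relay in $B$ with $N_k=N$, and set

$$m=\max_{j\le k}N_j^{3/4}\|\hat\theta_j-\theta_0\|.$$

Since $i\le N_j$ for $i\in I_j$, we have $\|t_i-\theta_0\|\le m\,i^{-3/4}$. Apply (3) to the first $j$ sites, with $l=0$ and $\theta=\theta_0$. By the fundamental theorem of calculus, the $i$th summand is within $a_i\|t_i-\theta_0\|$ of $\Psi_i(\theta_0)$. Therefore

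$$G_j(\hat\theta_j-\theta_0)=U_{N_j}+R_j,\qquad\|R_j\|\le m\sum_{i\le N_j}a_i\,i^{-3/4}=m\cdot o(N_j^{1/4}).\tag{7}$$

By (6) and (7), once $N_j$ exceeds a threshold common to all relays,

$$N_j^{3/4}\|\hat\theta_j-\theta_0\|\le CN_j^{-1/4}\|U_{N_j}\|+m/2.$$

Below that threshold the left side is at most $C$, because $B$ is bounded. Taking the maximum over $j$ and absorbing $m/2$ gives

$$m\le C\Big(1+\max_{n\le N}n^{-1/4}\|U_n\|\Big).$$

The inequality of Hájek and Rényi (1955) states that, for independent centered real variables $\xi_n$ of variance $\sigma^2$ and constants $c_1\ge c_2\ge\dots>0$,

$$\mathrm{pr}\Big(\max_{n\le N}c_n|\xi_1+\dots+\xi_n|\ge y\Big)\le\frac{\sigma^2}{y^2}\sum_{n\le N}c_n^2.$$

Applied to each coordinate with $c_n=n^{-1/4}$, it gives $m=O_p(N^{1/4})$. Hence $R_k=o_p(N^{1/2})$ by (7), and

$$N^{1/2}(\hat\theta_k-\theta_0)=(G_k/N)^{-1}N^{-1/2}(U_N+R_k)=H^{-1}N^{-1/2}U_N+o_p(1).$$

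None of the bounds depends on the relay. Together with the central limit theorem for $U_N$, this proves Theorem 2.

The oracle estimator is the one-site relay, which exists in $B$ for large $N$ by Proposition 1(a). It therefore has the same expansion, and subtracting the two expansions proves Theorem 3. ∎

### A.4 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* We use Theorem 1 and (6), but not Theorem 3.

Equation (2) at site $k$ is solved first for $\gamma$ and then for $\beta$. Each stage sets the gradient of a concave function to zero. This function is strictly concave when the $X_i$ and the $Z_i$, $i\le N_k$, span their respective spaces. That holds for large $N_k$, and whenever the first site is solvable. In these cases there is at most one root in $B$, and at most one anywhere if the link is regular. In the setting of (b), the diagonal blocks of $G_{k-1}$ are positive definite for $k\ge2$. Both functions are then strongly concave on the whole space, so a root exists.

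We claim that there is an $n(B)$ with the following property. If a relay in $B$ with $k-1\ge0$ sites is followed by a site for which $N_k\ge n(B)$, then (2) has a root in $N_\rho(\theta_0)$.

To see this, let $\Phi(\theta)$ be the left side of (2) at site $k$, divided by $N_k$, with $\theta$ in place of $\hat\theta_k$. By (6) and Theorem 1,

$$G_{k-1}=N_{k-1}H+o(N_k),\qquad G_{k-1}(\hat\theta_{k-1}-\theta_0)=o(N_k).$$

Both statements also hold when $N_{k-1}$ stays bounded. The strong law now gives $\Phi(\theta_0)=o(1)$ and

$$\|\partial\Phi/\partial\theta^{\rm T}+H\|\le Ea_1(\delta)+o(1)\quad\text{on }N_\delta(\theta_0).$$

Fix a rational $\delta\le\rho$ with $\|H^{-1}\|\,Ea_1(\delta)<1/2$. For large $N_k$, the map $\theta\mapsto\theta+H^{-1}\Phi(\theta)$ is $1/2$-Lipschitz on $N_\delta(\theta_0)$ and moves the center by at most $\delta/2$. It therefore has a fixed point in that ball, which proves the claim.

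Part (a) follows by applying the claim at each site in turn. For (b), the claim holds almost surely for all balls of integer radius at least $\rho$ simultaneously. Suppose that all relays with $k-1$ sites lie in such a ball $B$. Then $\hat\theta_k\in N_\rho(\theta_0)$, except for the finitely many designs with $N_k<n(B)$. A larger ball therefore contains all relays with $k$ sites, and (b) follows by induction. ∎

*Proof of Corollary 1.* Case (i) follows from Theorems 1–3, Proposition 1(a) and Slutsky's theorem.

For independent, identically distributed, square-integrable summands, the central limit theorem remains valid conditionally on any fixed event of positive probability (Rényi 1958). Convergence in probability also survives such conditioning. This gives (iii).

For (ii), pass to a subsequence on which $n_1$ either tends to infinity or is constant. In the first case the first site is solvable with probability tending to one, and (i) applies. In the second case the conditioning event is fixed. By Proposition 1(b), the relays then lie in a deterministic ball with conditional probability as close to one as desired, and the argument for (iii) applies. ∎
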